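# The Size of Proof-Carrying Plans: What Linear Logic Can and Cannot Compress

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Proof Carrying Plans (PCP) logic spends at least one inference on each action, and plans can be exponentially long. We ask how much is gained by certifying plans in full propositional linear logic, with cut, reusable lemmas, case analysis and higher-order functions. For ground planning tasks in transition normal form we prove two extraction theorems. First, a proof with $m$ symbols yields a plan made of at most $49m^8$ blocks, each of which is a single action or leaves some state variable untouched. Second, a proof with $\ell$ lines, whatever the size of its formulae, yields a context-free invariant with at most $2\ell$ productions. Two explicit families of tasks then show that type abbreviations can shorten proofs exponentially, and that polymorphic lemmas can shorten them exponentially again. This separates the Frege, extended Frege and substitution Frege forms of linear logic with exponentials, intuitionistic or classical, with or without weakening. The separations are unconditional. Finally, a superpolynomial lower bound for polymorphic plan certificates would imply that $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$ or that classical extended Frege is not polynomially bounded.

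## 1 Motivation

Hill, Komendantskaya and Petrick [11] introduced the PCP logic as a small resource logic in which states are types and plans are functions. Its judgements are ground, and its frame rule applies to one action at a time. They identify proof size as the practical bottleneck, propose higher-order features as an extension, and leave open the comparison with general Curry-Howard systems for linear logic.

That comparison matters most for long plans. A task can require exponentially many actions, and such a plan can only be shipped with a proof if the proof is much shorter than the plan. Linear logic, which has long been used to represent planning [18], offers several ways to save space. A lemma can be proved once and used in many frames. A disjunctive type can describe many states. A function can take the rest of the plan as an argument.

Not every solvable task has a short certificate, unless $\mathrm{NP}=\mathrm{PSPACE}$ [7]. But this argument says nothing about a particular task, and it does not distinguish one proof system from another. We want to know what a short proof forces a plan to look like.

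### 1.1 Results of this paper by means of an example

Consider a $k$-bit counter that must be incremented from $0^k$ to $1^k$. Its plan has $2^k-1$ actions, but there is a short proof. Lemma $i$ says that the lowest $i$ bits can be taken from all zeros to all ones. Lemma $i+1$ uses it twice, with bit $i$ in the frame.

The *audited counter* reads every bit after each increment, so no bit stays in the frame for long. Our first theorem says that, as long as types are written out in full, nothing in linear logic can make up for this.

> **Frame Theorem.** A proof with $m$ symbols yields a plan consisting of at most $49m^8$ blocks. Each block is a single action or leaves some variable untouched.

If types may be abbreviated, the audited counter does have a short proof. It stores the value of each bit in the type of a continuation. Written out, these types are exponentially large.

The *checksum counter* maintains a Reed–Solomon encoding of its current value. Here abbreviations do not help, because of our second theorem.

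> **Grammar Theorem.** A proof with $\ell$ lines yields a context-free grammar with at most $2\ell$ productions. The goal is reachable from everything that the grammar generates, and some plan visits only generated states.

The checksum counter has a short proof once lemmas may be instantiated at different types. The sizes of the smallest proofs are as follows; both tasks have size polynomial in $k$.

| | types written out | with abbreviations | with polymorphism too |
|---|---|---|---|
| audited counter | $\ge 2^{k/8-1}$ | polynomial | polynomial |
| checksum counter | $\ge 2^{k-1}$ | $\ge 2^{k-1}$ | polynomial |

In proof complexity, these columns correspond to Frege, extended Frege and substitution Frege systems. Akbar Tabatabai and Jalali [2] ask whether the first two can be separated in the substructural and linear setting. The first row answers this for linear logic with exponentials.

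Our third theorem explains why the lower bounds stop at the last column. Polymorphic lemmas give a short proof for every plan whose $t$-th state is computed by a small circuit with short extended Frege proofs of correctness.

### 1.2 The Paper Structure

Section 2 defines tasks and certificates. Sections 3 and 4 prove the Frame Theorem and the Grammar Theorem. Section 5 treats polymorphism. Section 6 analyses the two counters, and Section 7 discusses related and future work.

## 2 The Logic of Plan Certificates

### 2.1 Syntax

**States and actions.** Let $V$ be a finite nonempty set of variables, each with a finite domain. An *atom* $v\mapsto z$ gives $v$ the value $z$. A *state* $P$ is a set of atoms with at most one for each variable, and $\operatorname{dom}P$ is the set of variables that it mentions. The state is *total* if $\operatorname{dom}P=V$.

An *action* is a pair of states $P\leadsto Q$ with $\operatorname{dom}P=\operatorname{dom}Q\neq\emptyset$. A *marking* is a finite multiset of atoms, and the action transforms any marking $P+u$ into $Q+u$.

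**Tasks.** A *task* consists of a finite set $\Gamma$ of actions and total states $I$ and $G$. A *plan* is a sequence of actions that transforms $I$ into $G$. This is the *transition normal form*, into which ground STRIPS tasks can be converted efficiently [20].

A marking is *solvable* if some sequence of actions transforms it into a marking that contains $G$. Actions preserve the number of atoms of each variable, so a solvable marking mentions every variable.

**Formulae.** With $X$ ranging over type variables, formulae are
$$A ::= (v\mapsto z)\mid X\mid 1\mid 0\mid \top\mid A\otimes A\mid A\oplus A\mid A\,\&\,A\mid A\multimap A\mid\ !A .$$
In a sequent $\Delta\vdash C$, the antecedent $\Delta$ is a multiset. A state $P$ in an antecedent stands for its atoms, and $\hat P$ denotes their tensor product.

### 2.2 Rules

We use the sequent calculus of intuitionistic linear logic. Premises are written before $\Rightarrow$.

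| | right rule | left rule |
|---|---|---|
| $1$ | $\vdash 1$ | $\Delta\vdash C\Rightarrow\Delta,1\vdash C$ |
| $\top,\ 0$ | $\Delta\vdash\top$ | $\Delta,0\vdash C$ |
| $\otimes$ | $\Delta\vdash A;\ \Delta'\vdash B\Rightarrow\Delta,\Delta'\vdash A\otimes B$ | $\Delta,A,B\vdash C\Rightarrow\Delta,A\otimes B\vdash C$ |
| $\oplus$ | $\Delta\vdash A_i\Rightarrow\Delta\vdash A_1\oplus A_2$ | $\Delta,A\vdash C;\ \Delta,B\vdash C\Rightarrow\Delta,A\oplus B\vdash C$ |
| $\&$ | $\Delta\vdash A;\ \Delta\vdash B\Rightarrow\Delta\vdash A\,\&\,B$ | $\Delta,A_i\vdash C\Rightarrow\Delta,A_1\,\&\,A_2\vdash C$ |
| $\multimap$ | $\Delta,A\vdash B\Rightarrow\Delta\vdash A\multimap B$ | $\Delta\vdash A;\ \Delta',B\vdash C\Rightarrow\Delta,\Delta',A\multimap B\vdash C$ |
| $!$ | $!\Delta\vdash A\Rightarrow\ !\Delta\vdash\ !A$ | $\Delta,A\vdash C\Rightarrow\Delta,!A\vdash C$ |

The remaining rules are identity $A\vdash A$, cut, contraction of $!$-formulae, weakening, and

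**Act:** $\quad\Delta,Q\vdash C\ \Rightarrow\ \Delta,P\vdash C\quad$ for each action $P\leadsto Q$ in $\Gamma$.

Our lower bounds allow weakening of arbitrary formulae. Our upper bounds weaken only $!$-formulae.

**Definition 1 (Certificates).** A *certificate* is a sequence of sequents, called *lines*, that ends in $I\vdash\hat G$, in which each line follows from earlier lines by a rule. A line may be used any number of times.

- Its *length* is the number of lines.
- Its *written size* is the total number of nodes in the syntax trees of all formulae in all lines.
- Its *shared size* is the number of distinct subformulae, plus the number of formulae listed in all lines. This is the size when every formula is abbreviated by a name.

A *polymorphic certificate* may also use **Inst**, which substitutes formulae for the type variables of an earlier line.

Both sizes are at least the length. Without Inst, replacing every type variable by $1$ preserves a certificate, so Sections 3 and 4 assume that none occur.

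### 2.3 Pure and classical versions

Act is only a convenience. Write $!\Gamma$ for the formulae $!(\hat P\multimap\hat Q)$, one for each action. A proof of $!\Gamma,I\vdash\hat G$ without Act becomes a certificate by cutting these formulae away. Conversely, adding $!\Gamma$ to every line of a certificate eliminates Act at polynomial cost.

Classical linear logic gives nothing more.

**Proposition 1.** A proof of $!\Gamma,I\vdash\hat G$ in classical linear logic, with or without weakening, of length $\ell$ and written size $m$, yields a certificate of length $O(\ell+n)$ and written size $m^{O(1)}$. Here $n$ is the size of the task.

*Proof.* We use a standard negative translation (see [17]) on the one-sided calculus. Put $\neg B=B\multimap\hat G$. Let $A^\bullet$ commute with atoms, $1$, $0$, $\otimes$ and $\oplus$. Put $(!A)^\bullet=\,!\neg(A^\perp)^\bullet$, and $N^\bullet=\neg(N^\perp)^\bullet$ for every other formula $N$. Translate $\vdash A_1,\dots,A_r$ as
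$$(A_1^\perp)^\bullet,\dots,(A_r^\perp)^\bullet\vdash\hat G .$$

One of $A^\bullet$ and $(A^\perp)^\bullet$ is the negation of the other. This handles identity and cut, and lets us pass from $\Delta,(A^\perp)^\bullet\vdash\hat G$ to $\Delta,\neg A^\bullet\vdash\hat G$. The rules for par, $\&$, $\bot$, $\top$ and $?$ then become left or structural rules. The rules for $\otimes$, $\oplus$, $1$ and $!$ become right rules with a constant number of implication rules and cuts.

Each rule thus costs $O(1)$ lines, and formulae grow by a factor $O(|V|)$. The last line has antecedent $I$, together with $\neg\hat G$ and the formulae $!\neg(\hat P\otimes\neg\hat Q)$. The latter formulae are provable, using Act, and can be cut away. ∎

## 3 The Frame Theorem

A *block* is a sequence of actions that either has length one or does not mention some variable of $V$. For a total state $x$, let $d(x)$ be the least number of blocks that transform $x$ into $G$, or $\infty$ if this is impossible.

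**Theorem 1 (Frame Theorem).** If a task has a certificate of written size $m$, then $d(I)\le 49m^8$.

Fix such a certificate. Eliminating its cuts can produce an exponentially long plan. We will instead replace long stretches of the plan by *jumps* to a few chosen states. Each jump makes little progress, and polynomially many will suffice.

### 3.1 Shapes

Order $\mathbb Z^V$ lexicographically. Let $H$ consist of the vectors $g\ge0$ and a top element $\infty$. Define $\sigma(A)\in H$ as follows, where $e_v$ is the unit vector at $v$:
$$\sigma(v\mapsto z)=e_v,\qquad \sigma(1)=\sigma(\top)=0,\qquad\sigma(0)=\infty,$$
$$\sigma(A\otimes B)=\sigma A+\sigma B,\qquad\sigma(A\oplus B)=\min(\sigma A,\sigma B),\qquad\sigma(A\,\&\,B)=\max(\sigma A,\sigma B).$$
Let $\sigma(A\multimap B)$ be the least $g\in H$ with $g+\sigma A\ge\sigma B$. Let $\sigma(!A)$ be $0$ if $\sigma A=0$, and $\infty$ otherwise. For an antecedent, $\sigma\Delta$ is the sum over its formulae.

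**Lemma 1.** Every line $\Delta\vdash C$ satisfies $\sigma\Delta\ge\sigma C$.

*Proof.* Every rule preserves the inequality. Weakening uses that all values are nonnegative. The rules for $!$ use $\sigma(!A)\in\{0,\infty\}$ and $\sigma(!A)\ge\sigma A$. Act uses $\sigma P=\sigma Q$. The other cases are immediate from the definitions. ∎

Call $A$ *shaped* if $\sigma A\in\{0,1\}^V$. We then identify $\sigma A$ with a subset of $V$, the *shape* of $A$. Call $A$ *pure* if $\sigma A=0$.

A line $\Delta\vdash C$ is *tight* if all its formulae are shaped and $\sigma\Delta=\sigma C$. In that case the shapes in $\Delta$ partition the shape of $C$. The last line is tight.

### 3.2 A calculus with jumps

*Core formulae* carry shapes. They are:

- atoms $v\mapsto z$, of shape $\{v\}$, and $1$, of empty shape;
- constants $0_S$ and $\top_S$, of shape $S$, for each $S\subseteq V$;
- $A\otimes B$, where the shapes are disjoint, with their union as its shape;
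- $A\oplus B$ and $A\,\&\,B$, where the shapes are equal, with that shape;
- $A\multimap B$, where the shape of $A$ is contained in that of $B$, with the difference as its shape.

In a *core sequent*, the shapes in the antecedent partition the shape of the succedent. Its *size* is its number of nodes.

A *stage* $K=(\Lambda,D)$ consists of a set $\Lambda$ of total states, called *landmarks*, and an integer $D\ge0$. Stages are ordered componentwise. A *$K$-derivation* is a tree of core sequents. It uses the *logical rules*, which are identity on atoms and the $!$-free rules of the table, and two further rules:

**Block:** $\ \Delta,Q\vdash C\Rightarrow\Delta,P\vdash C$, if some block transforms the state $P$ into $Q$.

**Jump:** $\ \Delta,\lambda\vdash C\Rightarrow\Delta,x\vdash C$, if $x$ is a total state, $\lambda\in\Lambda$ and $d(x)\le d(\lambda)+D$.

There is no cut, weakening or contraction.

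The *weight* of a derivation counts its blocks. Axioms have weight $0$, Block adds $1$, and other one-premise rules add nothing. The rules $\otimes$R and $\multimap$L take the sum of the weights of their premises, while $\oplus$L and $\&$R take the maximum. A $K$-derivation remains valid, with the same weight, at every larger stage.

**Lemma 2 (Identity and Cut).** Every core sequent $A\vdash A$ has a $K$-derivation of weight $0$. If $\Delta\vdash A$ and $\Delta',A\vdash C$ have $K$-derivations of weights $w$ and $w'$, then $\Delta,\Delta'\vdash C$ has one of weight at most $w+w'$.

*Proof.* Identities are expanded by induction on $A$. For cut, use induction on the size of $A$ and then on the sum of the heights. Note that cutting two core sequents gives a core sequent.

If the first derivation is an identity, there is nothing to do. If it ends in a left rule, Block or Jump, move the cut above that rule. Otherwise it ends in a right rule, so $A$ is not an atom and is not rewritten by a final Block or Jump of the second derivation. If $A$ is not principal there, move the cut upwards. If it is principal, apply the usual reduction to smaller cuts.

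These steps duplicate a derivation only into the two premises of $\oplus$L or $\&$R, where weights are combined by maximum. So the weight bound is preserved. ∎

Call a core sequent *reduced* if every antecedent formula of empty shape, and every proper subformula of empty shape, is $1$ or $0_\emptyset$. The premises of a rule with a reduced conclusion are reduced.

**Lemma 3 (Compression).** Let $T$ be a reduced sequent of size $s$ with a $(\Lambda,D)$-derivation of weight at most $w$. There is $\Lambda'\supseteq\Lambda$ with $|\Lambda'|\le|\Lambda|+s$ such that $T$ has a $(\Lambda',D+w)$-derivation of weight at most $s$.

*Proof.* Put $K=(\Lambda,D)$. For each subformula $C$ of $T$ with shape $V$, consider the total states $x$ such that $x\vdash C$ has a $K$-derivation of weight at most $w$ *ending in a logical rule*. If there are any, let $\lambda_C$ be one that maximises $d$. Add all these $\lambda_C$ to $\Lambda$ to obtain $\Lambda'$, and put $K'=(\Lambda',D+w)$.

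Consider reduced sequents whose succedent is a subformula of $T$, and whose antecedent consists of atoms and subformulae of $T$. We prove by induction on $\mu$ that if such a sequent $\Delta\vdash C$ has size $\mu$ and a $K$-derivation of weight at most $w$, then it has a $K'$-derivation of weight at most $\mu$.

Suppose first that the derivation ends in a logical rule. The sizes of the premises, combined by sum or maximum as for weights, give at most $\mu-1$. The induction hypothesis then gives weight at most $\mu-1$. Call this observation $(*)$.

In general, if $0_\emptyset\in\Delta$, the sequent is an axiom. If $1\in\Delta$, remove it by Lemma 2, apply the induction hypothesis, and restore it. We may therefore assume that every formula of $\Delta$ has nonempty shape. Read from the root, the derivation is a run of Block and Jump steps followed by a logical rule. The run preserves the size.

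*Case 1: the atoms of $\Delta$ do not form a total state.* The run contains no Jump. All its actions avoid a common variable, so its blocks merge into one. With $(*)$, the weight is at most $\mu$.

*Case 2: they form a total state $x$.* Then $\Delta=x$. The run visits landmarks $\lambda_1,\dots,\lambda_r$, where possibly $r=0$, and ends at a state $x'$ with $d(x')\le d(\lambda_C)$. It contains at most $w$ blocks, and each block decreases $d$ by at most one. Hence every step of
$$x,\ \lambda_1,\ \dots,\ \lambda_r,\ \lambda_C$$
is a legal Jump at stage $K'$. Follow these jumps and apply $(*)$ to $\lambda_C\vdash C$. ∎

### 3.3 Translating the certificate

Fix a stage $K$. Call a core sequent *light* if it has a $K$-derivation of weight at most $m$.

For each shaped formula $A$, we define core formulae $A^+$ and $A^*$ of the same shape $S$ as $A$.

- An atom has $A^+=A$. Also $1^+=\top^+=1$ and $(!B)^+=B^*$.
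- $(A_1\otimes A_2)^+=A_1^*\otimes A_2^*$ if both $A_i$ are shaped. Otherwise it is $0_S$.
- $(A_1\multimap A_2)^+=A_1^*\multimap A_2^*$ if both $A_i$ are shaped and $\sigma A_1+\sigma A=\sigma A_2$. Otherwise it is $\top_S$.
- For $\circ\in\{\oplus,\&\}$, the *retained* components of $A=A_1\circ A_2$ are those with $\sigma A_i=\sigma A$. If both are retained, $A^+=A_1^*\circ A_2^*$. If only $A_i$ is, $A^+=A_i^*$.

If $A$ is not pure, put $A^*=A^+$. If $A$ is pure, put
$$A^*=1\ \text{ if }\ \vdash A^+\text{ is light},\qquad A^*=0_\emptyset\ \text{ otherwise}.$$
Thus pure formulae, which include all shaped $!$-formulae, are replaced by truth values that depend on $K$.

The *tests* at stage $K$ are the sequents $\Delta^*\vdash C^*$ for tight lines $\Delta\vdash C$, and the sequents $\vdash A^+$ for pure subformulae $A$ of the certificate. There are at most $2m$ tests. Each is reduced and has size at most $m$.

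Call $K$ *stable* if every test with a $K$-derivation of weight at most $3m$ is light.

**Lemma 4 (Soundness at a Stable Stage).** If $K$ is stable, the translation of every tight line is light.

*Proof.* We use induction along the certificate. By stability, it suffices to find a derivation of weight at most $3m$. If an antecedent formula translates to $0_\emptyset$, we have an axiom. So assume that every pure antecedent formula $A$ has $A^*=1$, and hence that $\vdash A^+$ is light.

*Identity, cut and Act.* Identity follows from Lemma 2. For a cut with premises $\Delta\vdash A$ and $\Delta',A\vdash C$, Lemma 1 gives
$$\sigma C=\sigma\Delta+\sigma\Delta'\ge\sigma A+\sigma\Delta'\ge\sigma C .$$
So $\sigma A=\sigma\Delta$, both premises are tight, and Lemma 2 gives weight at most $2m$. The premise of Act is tight, and Act becomes one Block.

*Weakening, contraction and $1$L.* The principal formula is pure; for weakening this follows from Lemma 1. The premise is tight, and the two translations differ by a copy of $1$.

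*Right rules.* Let the conclusion be $\Delta\vdash C$. We first derive $\Delta^*\vdash C^+$ with weight at most $2m$.

- For $1$R and $\top$R, $C^+=1$ and $\Delta^*$ consists of copies of $1$.
- For $\otimes$R, the two inequalities of Lemma 1 sum to an equality. Both premises are therefore tight, and we apply $\otimes$R.
- For $\multimap$R, either $C^+=\top_S$, or the premise is tight and we apply $\multimap$R.
- For $\oplus$R with premise $\Delta\vdash C_i$, we have $\sigma\Delta\ge\sigma C_i\ge\sigma C=\sigma\Delta$. So the premise is tight and $C_i$ is retained.
- For $\&$R, the premises for the retained components are tight.
- For $!$R, the premise is tight and its translation is the required sequent.

If $C$ is not pure, we are done. If $C$ is pure, $\Delta^*$ consists of copies of $1$, which Lemma 2 removes. By stability the test $\vdash C^+$ is light. Hence $C^*=1$, and the translated line has weight $0$.

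*Other left rules.* Let the conclusion be $\Delta,A\vdash C$, with $A$ principal. We first derive $\Delta^*,A^+\vdash C^*$ with weight at most $2m$.

- The rule $0$L has no tight conclusion.
- For $\otimes$L, either $A^+=0_S$, or the premise is tight and we apply $\otimes$L.
- For $\oplus$L, the premises for the retained components are tight.
- For $\&$L with component $A_i$, we have $\sigma C=\sigma\Delta+\sigma A\ge\sigma\Delta+\sigma A_i\ge\sigma C$. So the premise is tight and $A_i$ is retained.
- For $!$L, the premise is tight and its translation is the required sequent.
- For $\multimap$L with premises $\Delta_1\vdash A_1$ and $\Delta_2,A_2\vdash C$, we have
$$\sigma C=\sigma\Delta_1+\sigma A+\sigma\Delta_2\ge\sigma A_1+\sigma A+\sigma\Delta_2\ge\sigma A_2+\sigma\Delta_2\ge\sigma C .$$
Equality holds throughout. So both premises are tight and $A^+=A_1^*\multimap A_2^*$, and we apply $\multimap$L.

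If $A$ is not pure, we are done. If it is pure, cut with the light sequent $\vdash A^+$ and apply $1$L. The weight is at most $3m$. ∎

As the stage grows, the truth value of a pure formula can change in either direction. The next lemma bounds how often. It depends on formulae being written as trees.

**Lemma 5 (Few Changes).** Along any finite increasing sequence of stages, the value $A^*$ of a pure formula with $s$ nodes changes at most $s^2$ times.

*Proof.* Let $f(A)$ be the number of changes. Let $A_1,\dots,A_t$ be the maximal occurrences of pure proper subformulae, with sizes $s_1\ge\dots\ge s_t$. The vector $(A_1^*,\dots,A_t^*)$ determines $A^+$. Once a fixed sequent is light, it stays light. In particular, $f(A)\le1$ if $t=0$.

For $t\ge1$, put $g=\sum_{i\ge2}f(A_i)$. The vector changes at most $f(A_1)+g$ times. It takes at most $2(1+g)$ *distinct* values, because its first entry has only two possible values.

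At a step where the vector does not change, $A^*$ can change only because $\vdash A^+$ becomes light. This happens at most once for each distinct vector. By induction,
$$f(A)\le f(A_1)+3g+2\le s_1^2+3\sum_{i\ge2}s_i^2+2\le\Big(1+\sum_i s_i\Big)^2\le s^2 .\qquad∎$$

### 3.4 Proof of the Frame Theorem

Start at the stage $(\emptyset,0)$. While the stage is not stable, choose a test that has a derivation of weight at most $3m$ but is not light. Apply Lemma 3 to it with $w=3m$. This adds at most $m$ landmarks, increases $D$ by $3m$, and makes that core sequent light from then on.

Each test is determined by the truth values of disjoint pure subformulae of total size at most $m$. By Lemma 5, it changes at most $m^2$ times. So at most $2m(m^2+1)\le4m^3$ distinct core sequents ever occur as tests. Each round makes a new one light. The process therefore reaches a stable stage with
$$|\Lambda|\le4m^4,\qquad D\le12m^4 .$$

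By Lemma 4, $I\vdash\hat G$ is light. Its derivation can use only Block, Jump, $\otimes$R and identity, and no Jump occurs above a $\otimes$R. Reading it from the root gives a walk from $I$ to $G$ with at most $m$ blocks and some jumps.

If two jumps land on the same landmark, delete the part of the walk between the landings. At most $|\Lambda|$ jumps remain. Each decreases $d$ by at most $D$, so $d(I)\le m+|\Lambda|D\le49m^8$. ∎

On tasks that offer no lasting frame, the PCP logic is therefore already within a polynomial of linear logic with written types.

**Corollary 1.** Let $r\ge1$ and $I\ne G$. Suppose that every executable sequence of more than $r$ actions mentions all variables. If the task has a certificate of written size $m$, then it has a plan of length at most $49rm^8$, and a PCP derivation with $O(|V|\,r\,m^8)$ rule applications.

*Proof.* Every executable block has at most $r$ actions. In the PCP logic, represent each atom by a ground proposition. An action $P\leadsto Q$ requires the atoms of $P$ to be true, makes those of $Q$ true, and makes those of $P\setminus Q$ false. Each step of the plan needs one ApplyAction, at most $|V|$ Frames and one Composition. ∎

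## 4 The Grammar Theorem

We now allow formulae of any size. Read a sequent $A_1,\dots,A_r\vdash C$ as a context-free production $C\to A_1\cdots A_r$.

Given a set of productions, a *tree for $C$* is either a single leaf, if $C$ is an atom, or a node labelled by a production for $C$ whose children are trees for $A_1,\dots,A_r$. Its *yield* is the multiset of its atom leaves. A marking is *generated* if it is the yield of a tree for $\hat G$.

**Theorem 2 (Grammar Theorem).** If a task has a certificate of length $\ell$, there is a set of at most $2\ell$ productions such that:

1. every generated marking is solvable;
2. some plan visits only generated states.

Take every line as a production. For each use of $\otimes$R, $\oplus$R or $\multimap$L, add the corresponding sequent
$$A,B\vdash A\otimes B,\qquad A_i\vdash A_1\oplus A_2,\qquad\text{or}\qquad A\multimap B,A\vdash B .$$
All productions are provable. We show by a logical relation that the certificate can be executed without leaving this grammar.

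Let $M$ be the set of all markings. Sums of sets of markings are taken elementwise. Let $\mathcal D(A)$ consist of the markings that contain the yield of a tree for $A$. Let $\mathcal W$ consist of the markings from which some run reaches a marking containing $G$ while staying in $\mathcal D(\hat G)$, endpoints included.

By induction on $A$, define *values*, *continuations* and *computations*:
$$\mathcal V(A)=\mathcal D(A)\cap\mathcal U(A),$$
$$\mathcal K(A)=\{y: y+\mathcal D(A)\subseteq\mathcal D(\hat G)\text{ and }y+\mathcal V(A)\subseteq\mathcal W\},$$
$$\mathcal E(A)=\{x: x+\mathcal K(A)\subseteq\mathcal W\}.$$
Here $\mathcal U(p)=\{p\}+M$ for an atom $p$, and
$$\mathcal U(1)=\mathcal U(\top)=M,\qquad\mathcal U(0)=\emptyset,$$
$$\mathcal U(A\otimes B)=\mathcal V(A)+\mathcal V(B),\qquad\mathcal U(A\oplus B)=\mathcal V(A)\cup\mathcal V(B),$$
$$\mathcal U(A\,\&\,B)=\mathcal E(A)\cap\mathcal E(B),\qquad\mathcal U(A\multimap B)=\{x:x+\mathcal V(A)\subseteq\mathcal E(B)\}.$$
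Finally, $\mathcal U(!A)=M$ if the empty marking lies in $\mathcal E(A)\cap\mathcal D(!A)$, and $\mathcal U(!A)=\emptyset$ otherwise.

All these sets are closed under adding atoms, and $\mathcal V(A)\subseteq\mathcal E(A)$. Also, $\mathcal V(!A)$ is either $M$ or empty. Put $\mathcal V(\Delta)=M+\sum_{A\in\Delta}\mathcal V(A)$. For every production $\Delta\vdash C$ we have $\mathcal V(\Delta)\subseteq\mathcal D(C)$.

**Lemma 6 (Sequencing).** If $u+\mathcal D(A)\subseteq\mathcal D(C)$ and $u+\mathcal V(A)\subseteq\mathcal E(C)$, then $u+\mathcal E(A)\subseteq\mathcal E(C)$.

*Proof.* For $y\in\mathcal K(C)$, the two hypotheses give $u+y\in\mathcal K(A)$. Hence $u+y+\mathcal E(A)\subseteq\mathcal W$. ∎

**Lemma 7 (Soundness inside the Grammar).** Every line $\Delta\vdash C$ satisfies $\mathcal V(\Delta)\subseteq\mathcal E(C)$.

*Proof.* We use induction along the certificate.

*Identity and structural cases.* Identity is $\mathcal V\subseteq\mathcal E$. Weakening and $1$L use closure under adding atoms. Contraction uses that $\mathcal V(!A)$ is $M$ or empty. The rules $0$L, $\otimes$L and $\oplus$L follow from $\mathcal V\subseteq\mathcal U$ and the induction hypothesis.

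*Cut.* Let the premises be $\Delta\vdash A$ and $\Delta',A\vdash C$, and take $u\in\mathcal V(\Delta')$. The second premise is a production, which gives the first hypothesis of Lemma 6. Its induction hypothesis gives the second. So $u+\mathcal V(\Delta)\subseteq u+\mathcal E(A)\subseteq\mathcal E(C)$.

*$\&$L and $!$L.* We have $\mathcal V(A_1\,\&\,A_2)\subseteq\mathcal E(A_i)$ and $\mathcal V(!A)\subseteq\mathcal E(A)$. Apply Lemma 6 to the premise, as for cut.

*$\multimap$L.* Take $f\in\mathcal V(A\multimap B)$. The added production and Lemma 6 give $f+\mathcal E(A)\subseteq\mathcal E(B)$. Combine this with the first premise, and apply Lemma 6 to the second premise, as for cut.

*$1$R, $\top$R, $\&$R and $\multimap$R.* The induction hypothesis, where needed, gives $\mathcal V(\Delta)\subseteq\mathcal U(C)$. The conclusion is a production, so $\mathcal V(\Delta)\subseteq\mathcal V(C)$.

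*$!$R.* If $\mathcal V(!\Delta)$ is nonempty, it contains the empty marking. That marking lies in $\mathcal E(A)$ by the premise, and in $\mathcal D(!A)$ by the conclusion. So $\mathcal V(!A)=M$.

*$\oplus$R.* The added production gives $\mathcal D(A_i)\subseteq\mathcal D(C)$ and $\mathcal V(A_i)\subseteq\mathcal V(C)$. Apply Lemma 6 with $u$ empty.

*$\otimes$R.* The premises give $x\in\mathcal E(A)\cap\mathcal D(A)$ and $x'\in\mathcal E(B)\cap\mathcal D(B)$. For each $a\in\mathcal V(A)$, the added production and Lemma 6 with $u=a$ give $a+x'\in\mathcal E(A\otimes B)$. A second application, with $u=x'$, gives $x+x'\in\mathcal E(A\otimes B)$.

*Act.* An element of $\mathcal V(\Delta,P)$ has the form $u+P$ with $u\in\mathcal V(\Delta)$. Take $y\in\mathcal K(C)$. The conclusion is a production, so $u+P+y\in\mathcal D(\hat G)$. The action transforms this marking into $u+Q+y$, which lies in $\mathcal W$ by the induction hypothesis. Hence $u+P+y\in\mathcal W$. ∎

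*Proof of Theorem 2.* Every member of $\mathcal V(\hat G)$ contains $G$ and lies in $\mathcal D(\hat G)$. So the empty marking belongs to $\mathcal K(\hat G)$, and Lemma 7 gives $I\in\mathcal W$.

The same argument applies to a proof of $x\vdash\hat G$ for any marking $x$, and shows that $x$ is solvable. If $x$ is generated, then $x\vdash\hat G$ follows from the productions by cuts. This proves (1).

Since $I\in\mathcal W$, some plan visits only states that contain a generated marking. By (1), that marking mentions every variable, so it equals the state. This proves (2). ∎

## 5 Polymorphic Lemmas

With Inst, short proofs exist under much weaker conditions.

Consider Boolean formulae over $\neg$, $\wedge$ and the two constants, measured by their number of distinct subformulae, that is, as circuits. A classical *extended Frege* (EF) proof is a Frege proof measured in this way. This is equivalent to the usual definition [13].

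A *trace* is a family $c=(c_p)$ of Boolean formulae, indexed by atoms, in variables $t_{k-1},\dots,t_0$. It is intended to describe the state at time $t$.

For two families $c$ and $c'$, let $\mathrm{Step}(c,c')$ be the disjunction, over the actions $P\leadsto Q$ and the idle step $\emptyset\leadsto\emptyset$, of
$$\bigwedge_{v\in\operatorname{dom}P}\Big(c'_{v\mapsto Q(v)}\wedge\bigwedge_{z\ne P(v)}\neg c_{v\mapsto z}\Big)\ \wedge\bigwedge_{v\notin\operatorname{dom}P}\ \bigwedge_z\big(c_{v\mapsto z}\to c'_{v\mapsto z}\big).$$

**Theorem 3 (Verified Traces).** Suppose that $c(0^k)$ and $c(1^k)$ evaluate to the characteristic vectors of $I$ and $G$. Suppose that, for each $j<k$, we have an EF proof of
$$\mathrm{Step}\big(c(t_{k-1},\dots,t_{j+1},0,1^j),\ c(t_{k-1},\dots,t_{j+1},1,0^j)\big).$$
Then the task has a polymorphic certificate whose shared size is polynomial in $k$ and in the sizes of the task, the trace and these proofs.

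*Proof.* Translate Boolean formulae by
$$[t_i]=\,!X_i,\quad[\mathrm{true}]=\,!1,\quad[\mathrm{false}]=\,!0,\quad[a\wedge b]=\,!([a]\otimes[b]),\quad[\neg a]=\,!([a]\multimap0).$$
Put $\mathrm{Dec}(a)=\,!([a]\oplus[\neg a])$. Substituting $1$ or $0$ for $X_i$ corresponds exactly to substituting true or false for $t_i$.

All translations are $!$-formulae, so they can be copied and discarded. Each row of each truth table has a proof of constant length, for example $[a],[b]\vdash[a\wedge b]$ and $[\neg a]\vdash[\neg(a\wedge b)]$. So does $[a],[\neg a]\vdash0$.

Let $\Theta_j$ list $\mathrm{Dec}(t_i)$ for $j\le i<k$. Consider the $j$-th EF proof, and replace by false any variable other than $t_{k-1},\dots,t_{j+1}$. The truth tables give $\Theta_{j+1}\vdash\mathrm{Dec}(a)$ for each of its subformulae $a$ in turn.

Each Frege inference is then simulated by a constant number of case distinctions on the formulae that instantiate it. In each case, the truth tables derive the conclusion or refute a premise. We obtain $\Theta_{j+1}\vdash[\mathrm{Step}(\dots)]$ at polynomial cost.

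Define the type of a described state by
$$\Sigma(c)=\bigotimes_{v}\ \bigoplus_z\ \big([c_{v\mapsto z}]\otimes(v\mapsto z)\big).$$
Distinguish cases on which disjunct of $\mathrm{Step}(c,c')$ holds. For $v\in\operatorname{dom}P$, every summand except $v\mapsto P(v)$ is contradictory. We can therefore apply the action, and repack $v\mapsto Q(v)$ with $[c'_{v\mapsto Q(v)}]$. For the other variables, the implications repack each summand directly. This gives
$$\Theta_{j+1},\ \Sigma\big(c(\dots,t_{j+1},0,1^j)\big)\vdash\Sigma\big(c(\dots,t_{j+1},1,0^j)\big).\tag{1}$$

We now derive, for $j=0,\dots,k$,
$$\Theta_j,\ \Sigma\big(c(t_{k-1},\dots,t_j,0^j)\big)\vdash\Sigma\big(c(t_{k-1},\dots,t_j,1^j)\big).\tag{2}$$
The case $j=0$ is an identity. Given (2) for $j$, instantiate $X_j$ once by $0$ and once by $1$. Cut away the provable formulae $\mathrm{Dec}(\mathrm{false})$ and $\mathrm{Dec}(\mathrm{true})$. Composing the first instance, (1), and the second instance gives (2) for $j+1$.

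Finally, evaluation by the truth tables proves $I\vdash\Sigma(c(0^k))$ and $\Sigma(c(1^k))\vdash\hat G$. ∎

**Corollary 2.** If $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ and classical EF is polynomially bounded, then every solvable task has a polymorphic certificate of polynomial shared size.

*Proof.* Choose $k$, polynomial in the size of the task, so that $2^k$ exceeds the number of total states. Take the lexicographically first shortest plan and pad it with idle steps. Its state at time $t$ is computable in polynomial space from the task and $t$. The first assumption gives a small trace, and the second gives the EF proofs. ∎

## 6 Two Counters

Both tasks have bits $b_0,\dots,b_{k-1}$, with $k\ge2$, and a control variable $h$. We write $b_{<i}\mapsto z$ for the atoms $b_l\mapsto z$ with $l<i$. In both tasks, at most one action is applicable in any total state.

### 6.1 The audited counter

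Here $h\in\{0,\dots,k\}$. For $i<k$ and $z\in\{0,1\}$, the actions are
$$\mathit{read}_{i,z}:\quad\{h\mapsto i,\ b_i\mapsto z\}\leadsto\{h\mapsto i+1,\ b_i\mapsto z\},$$
$$\mathit{inc}_i:\quad\{h\mapsto k,\ b_i\mapsto0,\ b_{<i}\mapsto1\}\leadsto\{h\mapsto0,\ b_i\mapsto1,\ b_{<i}\mapsto0\}.$$
Initially all variables are $0$. The goal has $h=k$ and all bits $1$. The task has size $O(k^2)$.

**Proposition 2.** Every certificate for the audited counter has written size at least $2^{k/8-1}$. There is a certificate of length $O(k^2)$ and polynomial shared size that does not use $!$.

*Proof. Lower bound.* The plan has $(k+1)2^k-1$ actions, and any $k+1$ consecutive actions mention all variables. So $d(I)\ge2^k$, and Theorem 1 gives $49m^8\ge2^k$.

*Upper bound.* Define
$$O_0=(h\mapsto0),\quad O_{i+1}=O_i\otimes(b_i\mapsto0),\qquad E_0=(h\mapsto k),\quad E_{i+1}=E_i\otimes(b_i\mapsto1).$$
Put $Z_k=1$, and for $i=k-1,\dots,0$ define
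$$T_i=Z_{i+1}\otimes E_{i+1},\qquad Y_i=(Z_{i+1}\otimes E_i)\multimap T_i,$$
$$L_i=\bigoplus_{z\in\{0,1\}}\Big((b_i\mapsto z)\otimes\big((b_i\mapsto z)\multimap Y_i\big)\Big),\qquad Z_i=Z_{i+1}\otimes L_i .$$
A value of type $L_i$ is a bit together with a continuation that accepts only that value of the bit. We prove, for $i=0,\dots,k$,
$$Z_i,\ O_i\vdash Z_i\otimes E_i.\tag{3}$$

*Base Case.* Case analysis and $\mathit{read}_{j,z}$ give $L_j,(h\mapsto j)\vdash L_j\otimes(h\mapsto j+1)$. Composing these sequents for $j=0,\dots,k-1$ gives (3) for $i=0$.

*Inductive Case.* Applying the stored continuation gives $L_i\vdash Y_i$, and hence $Z_i\otimes E_i\vdash T_i$. Together with (3), this gives
$$Z_{i+1},\ L_i,\ O_i\vdash T_i.\tag{4}$$

Regrouping tensors proves $\vdash(b_i\mapsto1)\multimap Y_i$. So $(b_i\mapsto1)\vdash L_i$, and (4) gives
$$Z_{i+1},\ (b_i\mapsto1),\ O_i\vdash T_i .$$
Applying $\mathit{inc}_i$ turns this into $Z_{i+1},(b_i\mapsto0),E_i\vdash T_i$, from which we obtain $\vdash(b_i\mapsto0)\multimap Y_i$. So $(b_i\mapsto0)\vdash L_i$, and a second use of (4) gives
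$$Z_{i+1},\ (b_i\mapsto0),\ O_i\vdash T_i .$$
After regrouping, this is (3) for $i+1$.

Each step takes $O(k)$ lines, and the case $i=k$ gives $I\vdash\hat G$. Each line lists $O(k)$ formulae, and there are polynomially many distinct subformulae. ∎

### 6.2 The checksum counter

Choose a prime $q$ with $2k<q\le4k$. Add variables $y_1,\dots,y_{2k}$ over $\mathbb F_q$, and let
$$\mathrm{Enc}(b)_j=\sum_{i<k}b_i\,j^i,\qquad e_{i,j}=\sum_{l<i}j^l,\qquad\delta_{i,j}=j^i-e_{i,j}.$$
These are the values of a polynomial of degree less than $k$ at distinct points. Hence two encodings that agree in $k$ positions come from the same $b$.

The variable $h$ is either $\mathit{idle}$ or a pair $(i,j)$ with $i<k$ and $1\le j\le2k$. We read $(i,2k+1)$ as $\mathit{idle}$. The actions are
$$\mathit{inc}_i:\quad\{h\mapsto\mathit{idle},\ b_i\mapsto0,\ b_{<i}\mapsto1\}\leadsto\{h\mapsto(i,1),\ b_i\mapsto1,\ b_{<i}\mapsto0\},$$
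$$\mathit{add}_{i,j,z}:\quad\{h\mapsto(i,j),\ y_j\mapsto z\}\leadsto\{h\mapsto(i,j+1),\ y_j\mapsto z+\delta_{i,j}\}.$$
Let $x_b$ be the idle state with bits $b$ and $y=\mathrm{Enc}(b)$. Put $I=x_{0^k}$ and $G=x_{1^k}$. The task has size $O(k^3)$.

The difference $y-\mathrm{Enc}(b)$ is the same at successive idle states. So the solvable idle total states are exactly the $x_b$, and the plan visits all of them.

**Proposition 3.** Every certificate for the checksum counter has length at least $2^{k-1}$. There is a polymorphic certificate of polynomial written size.

*Proof. Lower bound.* Take the grammar of Theorem 2, and choose a tree for each $x_b$. In it, choose a lowest node whose yield contains at least $k$ of the $y$-atoms. This node is labelled by a production, and each child has fewer than $k$ of the $y$-atoms in its yield.

Suppose that the nodes chosen for $b$ and $b'$ have the same production. Let $u$ and $u'$ be the yields of corresponding children. Exchanging these subtrees generates $x_b-u+u'$ and $x_{b'}-u'+u$. Both markings are solvable, so both mention every variable. Therefore $\operatorname{dom}u=\operatorname{dom}u'$.

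It follows that $x_b-u+u'$ is a solvable idle total state. Its checksum differs from that of $x_b$ in fewer than $k$ of the $2k$ positions, so the checksums are equal. Thus $u$ and $u'$ have the same $y$-atoms.

This holds for every child, so $\mathrm{Enc}(b)$ and $\mathrm{Enc}(b')$ agree in at least $k$ positions. Hence $b=b'$. The grammar has at least $2^k$ productions, and $2\ell\ge2^k$.

*Upper bound.* Use type variables $X_{j,z}$. For $a\in\mathbb F_q^{2k}$, put
$$Y[a]=\bigotimes_j\ \bigoplus_{z\in\mathbb F_q}\big(X_{j,z-a_j}\otimes(y_j\mapsto z)\big).$$
Replacing each $X_{j,z}$ by $X_{j,z-a'_j}$ turns $Y[a]$ into $Y[a+a']$. By case analysis, one factor at a time, the $\mathit{add}$ actions prove
$$(h\mapsto(i,1)),\ Y[a]\vdash(h\mapsto\mathit{idle})\otimes Y[a+\delta_i].\tag{5}$$

We derive, for $i=0,\dots,k$,
$$(h\mapsto\mathit{idle}),\ b_{<i}\mapsto0,\ Y[0]\vdash(h\mapsto\mathit{idle})\otimes(b_{<i}\mapsto1)\otimes Y[e_i].\tag{6}$$
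The case $i=0$ is trivial. For $i+1$, compose (6), $\mathit{inc}_i$, (5), and the instance of (6) shifted by $e_i+\delta_i$. The final shift is $2e_i+\delta_i=e_{i+1}$.

At $i=k$, substitute $1$ for each $X_{j,0}$ and $0$ for the other type variables. Then $Y[a]$ is equivalent, by short proofs, to the tensor of the atoms $y_j\mapsto a_j$. Since $e_k=\mathrm{Enc}(1^k)$, we obtain $I\vdash\hat G$. All formulae used have polynomial written size. ∎

### 6.3 The separations

Combining Propositions 1–3 with the elimination of Act in Section 2.3 gives the following.

**Theorem 4.** Take the sequent calculus with cut for propositional linear logic with exponentials, intuitionistic or classical, with or without unrestricted weakening. There are two explicit families of sequents $!\Gamma,I\vdash\hat G$, of size polynomial in $k$, such that:

1. the first has proofs of polynomial shared size, but every proof has written size $2^{\Omega(k)}$;
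2. the second has proofs of polynomial written size with the substitution rule, but every proof without that rule has length $2^{\Omega(k)}$.

## 7 Conclusions, Related and Future Work

We have shown what short linear logic proofs force on plans. With written types, a proof can save more than a polynomial amount only where some variable stays in the frame. With abbreviations, it must still keep the plan inside a small context-free invariant. For extensions of the PCP logic, the lesson is that higher-order functions and case analysis do not replace lemmas with parameters.

**Proof-Carrying Plans and Compact Plans.** Hill et al. [11] prove soundness of the PCP logic and measure the proofs produced by their implementation. Bäckström and Jonsson [3] study macros and random-access representations of long plans, and automaton plans [4] add parameters and branching. Those works concern descriptions of action sequences. A certificate need not describe its sequence explicitly, which is why Theorems 1 and 2 require extraction arguments. The traces of Theorem 3 are random-access representations equipped with proofs.

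**Proof Complexity of Non-Classical Logics.** Hrubeš [12] proved exponential lower bounds for intuitionistic and modal logics. Jeřábek [14] separated extended from substitution Frege in modal and superintuitionistic logics of infinite branching. Jalali [15] obtained lower bounds on length for intuitionistic substructural logics. Akbar Tabatabai and Jalali [2] obtained lower bounds on size for classical linear and affine logic, and Akbar Tabatabai [1] proved exponential gaps between the extended Frege systems of different intuitionistic linear logics.

This line of work rests on monotone circuit lower bounds, which our arguments do not use. The mere existence of hard sequents with exponentials already follows from the complexity of the logics, as [2] observes. Theorem 4 compares proof systems for the same logic, on sequents that are easy in the stronger system.

**Origins of the Techniques.** The idea that normalisation stays within the closure of a proof under cut comes from work on the feasible disjunction property [6]. The logical relation in Section 4 adapts the orthogonality construction of Girard's phase semantics [9]. Exchanging subtrees is the usual rectangle argument for grammars and decomposable circuits [5, 19], and codes are known to resist rectangle covers [8]. The doubling argument in Theorem 3 is a familiar use of substitution, and circuit-described objects with EF proofs of correctness follow Krajíček's implicit proofs [16]. The type $L_i$ in Section 6.1 is a linear form of the store comonad.

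**Limitations and Future Work.** Our lower bounds concern propositional linear logic. They do not cover quantifiers or the logic of bunched implications [10]. The separations use exponentials, or equivalently here the nonlogical rule Act, so they do not settle the question of [2] for pure multiplicative-additive linear logic. The proofs have not been mechanised, and the exponent in Theorem 1 has not been optimised.
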